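\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Motion of the Mortensen observer on the half-line -- Restarted filters and contact times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Mortensen observer of a Skorokhod problem on $\R_+$ is itself a reflected trajectory. If the drift satisfies $f(0)\ge0$ and the unconstrained estimation problems have unique critical points, the observer is the maximum of unconstrained observers, one started from the prior and the others restarted from the obstacle. For an affine drift with $f(0)\ge0$, a linear measurement and a quadratic prior, this gives its equation of motion. With absolutely continuous data, Mortensen's equation holds with an explicit gain and no reflection term. With white noise, a singular nondecreasing term appears, and it puts no mass on the times spent at the obstacle. If moreover $f(0)=0$ and the prior is centred at $0$, the best accuracy of a recursive estimator with $n$ states, for bounded measurements, is of order exactly $n^{-2}$.
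We also study the contact times under white noise for nonlinear models with $h'(0)\neq0$, where $h$ is the measurement function. There are none after time $0$ if $f(0)>0$. Near a time at which $0$ is the only estimate, they form a set of Hausdorff dimension $3/4$ if $f(0)=0$, and they contain intervals if $f(0)<0$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the time evolution of the minimum energy estimate of a state that is reflected at an obstacle. The scalar Skorokhod problem is the simplest such system, and a prototype for the variational inequalities of plasticity and contact mechanics. For smooth dynamics, Mortensen \cite{Mor} defined the estimate as the minimiser of a cost-to-come, and derived a differential equation for it. That equation is the state equation corrected by a gain times the innovation, so the observer has the same form as the system. We ask whether this remains true in the presence of an obstacle: \emph{does the observer of a variational inequality solve a variational inequality, and when does it lie on the obstacle?}

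Earlier work concentrates on the cost-to-come, which for smooth dynamics is the small noise limit of the logarithm of the stochastic filter, suitably scaled \cite{JB}. Chaintron, Mateos Gonz\'alez, Mertz and Moireau \cite{CMMM} introduced the observer for the Skorokhod problem. They found that irreversibility obstructs the usual Hamilton-Jacobi approach, and recommended penalisation or stochastic filtering for sequential computation. For bounded convex domains, Chaintron, Mertz, Moireau and Zidani \cite{CMMZ} then proved the convergence of the penalised problem, viscosity inequalities for the cost-to-come, and a Laplace principle for the filter. Neither work gives an equation for the constrained minimiser. In discrete time, constrained estimates are usually obtained by solving an optimisation problem at each step \cite{RRL} or by projecting a Kalman estimate \cite{GH}.

We first show that, under a uniqueness assumption and for a drift that does not point into the obstacle, Skorokhod's formula passes from the state to the observer. In the linear case this yields an exact sequential estimator and its equation of motion, which is not a reflected equation. It also yields finite-dimensional approximations, whose order is optimal when the drift and the prior are centred at the obstacle. We then describe the contact times for nonlinear models, without convexity. We have not found these results in the literature. All of them are in dimension one, as in \cite{CMMM}.

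Several tools are classical. Our formula is a version of the optimal stopping representation of obstacle problems \cite{BL}, proved by the usual lattice argument. Banks of filters indexed by a past time are familiar in change detection \cite{WJ}. The use of the Borsuk--Ulam theorem comes from nonlinear approximation \cite{DHM}. The thinness of the set where integrated Brownian motion meets its convex hull, which lies behind Lemma~\ref{lem:sharp}, is due to Sinai \cite{Sin}; see also \cite{Ber}. The exponent $3/4$ comes from the persistence estimate of Goldman \cite{Gol} and Isozaki and Watanabe \cite{IW}.

Section~\ref{sec:main} states the results. Section~\ref{sec:paths} studies optimal paths and proves the formula. Section~\ref{sec:linear} treats the linear problem, and Section~\ref{sec:contact} the contact times. The Appendix computes the dimension of a Brownian set.

\section{Main results}\label{sec:main}

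Fix $T>0$. As in \cite{CMMM}, the state $x(t)\ge0$ and the observation $y$ satisfy, for a.e. $t\in[0,T]$,
\begin{equation}\label{eq:VI}
\forall z\ge0,\quad (f(x(t))+\omega(t)-\dot x(t))(z-x(t))\le0,
\qquad \dot y(t)=h(x(t))+\eta(t).
\end{equation}
The energy at time $t$ is $\psi(x(0))+\frac12\int_0^t(\omega^2+\eta^2)$. We assume throughout that $f,\psi\in C^1(\R)$ and $h\in C^2(\R)$, that $f',h',h''$ are bounded, and that $\psi(x)/|x|\to\infty$ as $|x|\to\infty$.

We rewrite the energy so that it makes sense for every continuous $y$ with $y(0)=0$. For $g\in H^1$, set $\int_s^t g\dd y:=[gy]_s^t-\int_s^t y\dot g\dd r$, and let
\[
F_{s,t}(\gamma):=\int_s^t\Big(\tfrac12(\dot\gamma-f(\gamma))^2+\tfrac12h(\gamma)^2\Big)\dd r-\int_s^t h(\gamma)\dd y .
\]
A path $\gamma\in H^1(0,t;\R_+)$ solves the variational inequality exactly when $\omega=\dot\gamma-f(\gamma)$ a.e. on $\{\gamma>0\}$ and $\omega\le-f(0)$ a.e. on $\{\gamma=0\}$. Minimising over such $\omega$ and dropping the constant $\frac12\int\dot y^2$ leaves
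\begin{equation}\label{eq:J}
J_t(\gamma):=\psi(\gamma(0))+F_{0,t}(\gamma)-\tfrac12\min(f(0),0)^2\,\big|\{r\in[0,t]:\gamma(r)=0\}\big| .
\end{equation}
For $f(0)\ge0$ this is a state-constrained problem, as noted in \cite[Remark 2.1]{CMMZ}. A minimiser of $J_t$ over $H^1(0,t;\R_+)$ is called an \emph{optimal path at time $t$}. We write $\M(t)$ for the set of endpoints $\gamma(t)$ of optimal paths, which is the set of minimisers of the cost-to-come. When it is a singleton, its element $\hat x(t)$ is the Mortensen observer.

By a \emph{white noise observation} we mean
\[
y(t)=Y_t:=\int_0^t h(X_r)\dd r+\sqrt\varepsilon\,B^2_t ,
\]
where $\varepsilon>0$ is fixed, $X$ is the reflected diffusion with drift $f$ and noise $\sqrt\varepsilon B^1$, and the Brownian motion $B^2$ is independent of $X$. By the Cameron--Martin theorem applied conditionally on $X$, the law of $Y$ on $[0,T]$ is equivalent to that of $\sqrt\varepsilon B$, with $B$ a standard Brownian motion. Null sets and stochastic integrals are the same under both laws. \emph{In the proofs we therefore take $Y=\sqrt\varepsilon B$.}

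\subsection{A Skorokhod formula for the observer}

Consider the following problems, in which paths may take any sign:
\begin{align*}
(\mathcal P_*)&\quad\text{minimise }\psi(\gamma(0))+F_{0,t}(\gamma)\text{ over }\gamma\in H^1(0,t),\\
(\mathcal P_s)&\quad\text{minimise }F_{s,t}(\gamma)\text{ over }\gamma\in H^1(s,t)\text{ with }\gamma(s)=0,\qquad 0\le s<t .
\end{align*}
When their minimisers are unique, we denote the endpoints by $m_*(t)$ and $m_s(t)$, and we set $m_t(t)=0$. Thus $m_*$ is the observer that ignores the obstacle, and $m_s$ is the same observer restarted at time $s$ from the known state $0$. Let $\I_t:=\{*\}\cup[0,t]$, where $*$ is an isolated point placed before $0$.

\begin{theorem}[Skorokhod formula]\label{thm:formula}
Let $f(0)\ge0$, let $y$ be continuous and let $t\in(0,T]$. Assume that $(\mathcal P_*)$ and each $(\mathcal P_s)$ have only one critical point. Then $\M(t)$ is a singleton, and
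\begin{equation}\label{eq:formula}
\hat x(t)=\max_{s\in\I_t}m_s(t).
\end{equation}
\end{theorem}

This should be compared with Skorokhod's formula for the state when $f=0$, which expresses $x(t)$ as the largest of $x(0)+\int_0^t\omega$ and the restarted solutions $\int_s^t\omega$.

\begin{remark}
The assumption holds for all $y$ and $t$ if $h$ is linear, $f$ is nonincreasing, $f^2+h^2$ is convex and $x\mapsto\psi(x)+\int_0^xf$ is strictly convex. Indeed, expanding the square in $F_{s,t}$ shows that all the functionals are then strictly convex.
\end{remark}

\subsection{Mortensen's equation in the linear case}

We now assume that
\begin{equation}\label{eq:L}\tag{L}
f(x)=ax+b,\quad h(x)=cx,\quad\psi(x)=\frac{(x-x_0)^2}{2\Sigma},\qquad a\in\R,\quad b,x_0\ge0,\quad c,\Sigma>0 .
\end{equation}
The functionals are strictly convex, so Theorem~\ref{thm:formula} applies. The $m_s$ are the Kalman--Bucy filters
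\begin{equation}\label{eq:KB}
\mathrm dm_s=f(m_s)\dd t+cP_s(\mathrm dy-cm_s\dd t),\qquad\dot P_s=1+2aP_s-c^2P_s^2,
\end{equation}
with $(m_s,P_s)(s)=(0,0)$ and $(m_*,P_*)(0)=(x_0,\Sigma)$. Let $\sigma(t)$ be the last index attaining the maximum in \eqref{eq:formula}, and define the gain
\[
P(t):=P_{\sigma(t)}(t).
\]
We shall see that $\sigma(t)$ is the last zero of the optimal path at time $t$, or $*$ if it has none.

\begin{theorem}[Equation of motion]\label{thm:equation}
Assume \eqref{eq:L}.
\begin{description}
\item[$(i)$] If $y$ is absolutely continuous, so is $\hat x$, and for a.e. $t$,
\[
\dot{\hat x}=f(\hat x)+cP\,(\dot y-c\hat x).
\]
\item[$(ii)$] For a white noise observation, $\hat x$ is a semimartingale, and in the It\^o sense
\begin{equation}\label{eq:SDE}
\mathrm d\hat x=f(\hat x)\dd t+cP\,(\mathrm dY-c\hat x\dd t)+\mathrm dK,\qquad K_0=0 .
\end{equation}
Almost surely, $K$ is continuous and nondecreasing, $\mathrm dK$ is singular with respect to Lebesgue measure, and
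\begin{equation}\label{eq:nomass}
\int_0^T\mathbf 1_{\{\hat x(t)=0\}}\dd K_t=0 .
\end{equation}
Moreover, $K_t>0$ whenever $\hat x(t)\ne m_*(t)$. In particular $\PP(K_t>0)>0$ for all $t>0$.
\end{description}
\end{theorem}

In $(i)$ there is no reflection term, and the gain vanishes on the obstacle. In $(ii)$ the observer is pushed upwards, but \eqref{eq:nomass} is the opposite of Skorokhod's condition. By uniqueness of the semimartingale decomposition, $\hat x$ satisfies no equation $\mathrm d\hat x=\alpha\dd t+\beta\dd Y+\mathrm dL$ with adapted coefficients and an adapted finite variation term $L$ carried by $\{\hat x=0\}$.

Formula \eqref{eq:formula} uses a continuum of filters, and we next determine how well finitely many states can do. A \emph{recursive estimator with $n$ states} has at each time $t$ a state $z_t\in\R^n$, which is a continuous function of $\dot y|_{[0,t]}\in L^\infty$. Its output at any time $t'\ge t$ must be determined by $t$, $t'$, $z_t$ and $\dot y|_{[t,t']}$. This covers every well-posed system $\dot z=G(t,z,\dot y)$ with an arbitrary output function of $(t,z)$. Let $e_n$ be the infimum, over these estimators, of the largest distance between the output and $\hat x(t)$ for $t\le T$ and $\|\dot y\|_\infty\le1$.

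\begin{theorem}[Finite-dimensional estimators]\label{thm:states}
Assume \eqref{eq:L}. There is $C>0$ such that $e_n\le Cn^{-2}$ for all $n\ge2$, and this bound is achieved by the positive part of a maximum of $n$ Kalman--Bucy filters. If $b=x_0=0$, then also $e_n\ge C^{-1}n^{-2}$. In that case the observer has no finite-dimensional recursive realisation.
\end{theorem}

\subsection{Contact times for nonlinear dynamics}

We return to general $f,h,\psi$, for which $\M(t)$ may contain several points. Set
\[
Z:=\{t\in[0,T]:0\in\M(t)\},\qquad Z^\circ:=\{t\in[0,T]:\M(t)=\{0\}\}.
\]
We write $\dim$ for Hausdorff dimension.

\begin{theorem}[Contact times]\label{thm:contact}
\hfill
\begin{description}
\item[$(i)$] If $f(0)>0$, then $Z\subset\{0\}$ for every continuous $y$.
\end{description}
Assume now that $h'(0)\ne0$, and take a white noise observation. Almost surely, the following holds for every relatively open interval $I\subset[0,T)$ that meets $Z^\circ$.
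\begin{description}
\item[$(ii)$] If $f(0)=0$, then $\dim(Z\cap I)=\dim(Z^\circ\cap I)=3/4$.
\item[$(iii)$] If $f(0)<0$, then $Z^\circ\cap I$ contains an interval of positive length.
\end{description}
\end{theorem}

For example, if $0$ is the only minimiser of $\psi$ on $\R_+$, then $(ii)$ and $(iii)$ apply to every $I=[0,t)$. By contrast, the zero set of the true state $X$ started at $0$ has dimension $1/2$ whatever the sign of $f(0)$, by Girsanov's theorem.

For $f(0)<0$ we do not give an equation of motion. The next example shows that Theorem~\ref{thm:equation} cannot extend to that case, even with an added reflection term.

\begin{proposition}\label{prop:jump}
Let $f\equiv-1$, $h(x)=x$, $\psi(x)=3x+x^2/2$, $y(t)=2t$ and $T=6$. No continuous function $x$ satisfies $x(t)\in\M(t)$ for all $t\in[0,T]$.
\end{proposition}

\section{The optimal paths}\label{sec:paths}

In pathwise estimates, $C$ denotes a constant that depends only on $f,h,\psi,T$ and a bound on $\|y\|_\infty$. In estimates of probabilities and expectations, it is deterministic.

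\subsection{Compactness and optimality conditions}

\begin{lemma}\label{lem:compact}
Optimal paths exist and satisfy $\|\gamma\|_\infty+\|\dot\gamma\|_{L^2}\le C$. The problems $(\mathcal P_*)$ and $(\mathcal P_s)$ have minimisers. The set of $(t,y,x)$ such that $x\in\M(t)$ is closed, for the uniform norm on $y$.
\end{lemma}

\begin{proof}
Let $p=\dot\gamma-f(\gamma)$. Gronwall's lemma bounds $\|\gamma\|_\infty+\|\dot\gamma\|_{L^2}$, and hence $|\int h(\gamma)\dd y|$, by $C(1+|\gamma(0)|+\|p\|_{L^2})$. Thus
\[
J_t(\gamma)\ge\psi(\gamma(0))+\tfrac12\|p\|_{L^2}^2-C(1+|\gamma(0)|+\|p\|_{L^2}),\qquad J_t(0)\le C .
\]
This gives coercivity and the bound. The functional is weakly lower semicontinuous on $H^1$, since $|\{\gamma=0\}|$ is upper semicontinuous under uniform convergence. So minimisers exist, and the same argument applies to the unconstrained problems.

Let $(t_n,y_n)\to(t,y)$, and extend the corresponding optimal paths $\gamma_n$ to $[0,T]$ by constants. If $\gamma$ is a weak limit along a subsequence and $\zeta\in H^1(0,T;\R_+)$, then
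\[
J_t^y(\gamma)\le\liminf J^{y_n}_{t_n}(\gamma_n)\le\lim J^{y_n}_{t_n}(\zeta)=J^y_t(\zeta).
\]
Hence $\gamma$ is optimal, and $\gamma_n(t_n)\to\gamma(t)$ along that subsequence.
\end{proof}

Given a path $\gamma$ on $[0,t]$, set
\[
p:=\dot\gamma-f(\gamma),\qquad
q(r):=\int_r^t\big(f'(\gamma)p-hh'(\gamma)\big)\dd r'+\int_r^th'(\gamma)\dd y .
\]
The derivative of $\psi(\gamma(0))+F_{0,t}(\gamma)$ in a direction $\zeta\in H^1$ is
\begin{equation}\label{eq:variation}
\big(\psi'(\gamma(0))-q(0)\big)\zeta(0)+\int_0^t(p-q)\dot\zeta\dd r .
\end{equation}
Small variations with compact support in $\{\gamma>0\}$ are admissible and leave the zero set unchanged. If $\gamma$ is optimal, $p-q$ is therefore constant on each component of $\{\gamma>0\}$, and $\gamma$ is $C^1$ there. Moreover,
\begin{equation}\label{eq:EL}
p=q\ \text{ on a component containing }t,\qquad p(0)=\psi'(\gamma(0))\ \text{ if }\gamma(0)>0 .
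\end{equation}

\begin{lemma}\label{lem:EL}
Let $\gamma$ be optimal at time $t$, and let $x=\gamma(t)$. Then $|\dot\gamma|\le C$ a.e. If $\gamma>0$ on $(s,t]$, then
\begin{equation}\label{eq:arc}
\big|\dot\gamma(r)-f(x)-h'(x)(y(t)-y(r))\big|\le C(t-r),\qquad s<r\le t .
\end{equation}
If $f(0)\ge0$ and $x=0$, then
\begin{equation}\label{eq:necessary}
f(0)(t-s)+h'(0)\int_s^t(y(t)-y(r))\dd r\le C(t-s)^2,\qquad0\le s\le t .
\end{equation}
\end{lemma}

\begin{proof}
An integration by parts gives
\[
q(r)=h'(\gamma(r))(y(t)-y(r))+\int_r^t\big(f'(\gamma)p-hh'(\gamma)+(y(t)-y)h''(\gamma)\dot\gamma\big)\dd r' ,
\]
so $|q|\le C$. On a component of $\{\gamma>0\}$ that contains $0$ or $t$, the constant $p-q$ is bounded by \eqref{eq:EL}. On any other component it is bounded because $\dot\gamma$ vanishes somewhere, by Rolle's theorem. Since $\dot\gamma=0$ a.e. on $\{\gamma=0\}$, we obtain $|\dot\gamma|\le C$. Returning to the formula for $q$,
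\[
f(\gamma(r))+q(r)=f(x)+h'(x)(y(t)-y(r))+O(t-r),\qquad0\le r\le t .
\]
With \eqref{eq:EL}, this proves \eqref{eq:arc}. If $f(0)\ge0$, the last term of \eqref{eq:J} is absent, so \eqref{eq:variation} is nonnegative for $\zeta(r)=(r-s)^+$. For $x=0$ this says that $\int_s^t(f(\gamma)+q)\dd r\le-\gamma(s)\le0$, which gives \eqref{eq:necessary}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:contact}$(i)$.}
If $t\in Z$ and $t>0$, dividing \eqref{eq:necessary} by $t-s$ and letting $s\uparrow t$ gives $f(0)\le0$. \qed

\subsection{Comparison with restarted paths -- Proof of Theorem~\ref{thm:formula}}

Let $\gamma$ be optimal, and let $\gamma_s$ be the minimiser of $(\mathcal P_s)$, which is unique because it is a critical point. We have
\[
F_{s,t}(\gamma\vee\gamma_s)+F_{s,t}(\gamma\wedge\gamma_s)=F_{s,t}(\gamma)+F_{s,t}(\gamma_s).
\]
The path $\gamma\vee\gamma_s$ is nonnegative and agrees with $\gamma$ at time $s$, so $F_{s,t}(\gamma\vee\gamma_s)\ge F_{s,t}(\gamma)$. The path $\gamma\wedge\gamma_s$ vanishes at $s$, and by the identity it also minimises $(\mathcal P_s)$. Hence $\gamma\ge\gamma_s$. The same argument, with $\psi$ included, gives $\gamma\ge\gamma_*$. Thus $\gamma(t)\ge m_s(t)$ for all $s\in\I_t$.

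It remains to find an index with equality. If $\gamma(t)=0$, take $s=t$. If $\gamma$ has a last zero $s<t$, then \eqref{eq:EL} says that $\gamma|_{[s,t]}$ is critical for $(\mathcal P_s)$, so it equals $\gamma_s$. If $\gamma$ has no zero, it is critical for $(\mathcal P_*)$, so it equals $\gamma_*$. \qed

\subsection{A forced jump -- Proof of Proposition~\ref{prop:jump}}

We first show that small positive estimates never occur. Let $\gamma$ be optimal at a time $t>0$, with $x=\gamma(t)\in(0,1)$. On the last component of $\{\gamma>0\}$, \eqref{eq:EL} gives $\ddot\gamma=\gamma-2$ and $\dot\gamma(t)=-1$. Hence
\[
\gamma(t-u)=g_x(u):=2-(2-x)\cosh u+\sinh u,\qquad (g_x')^2=(2-g_x)^2+1-(2-x)^2 .
\]
For $x\in[0,1)$, the function $g_x$ is smaller than $2$ and strictly concave. It has one positive zero $u_x$, which is continuous in $x$, and $|g_x'|<2$ on $[0,u_x]$. If $\gamma$ had no zero, \eqref{eq:EL} would give $\dot\gamma(0)=2+\gamma(0)>2$, which is impossible. So $\gamma(t-u_x)=0$. Comparison with the path that stays at $0$ after this time gives
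\[
\Theta(x):=\int_0^{u_x}\Big(\tfrac12(1-g_x')^2+\tfrac12g_x^2-2g_x\Big)\dd u\le0 .
\]
For $x=0$ the integrand equals $(g_0')^2-g_0'$, so $\Theta(0)>0$. By continuity there is $x_1>0$ such that $\M(t)\cap(0,x_1)=\emptyset$ for all $t$.

Since $\M(0)=\{0\}$, a continuous selection would vanish identically. Let $v(t)=\min J_t$. Restricting an optimal path that ends at $0$, and using $|\dot\gamma|\le C$, we would get
\[
v(t-\delta)\le v(t)+2\int_{t-\delta}^t\gamma\dd r\le v(t)+C\delta^2 .
\]
Summing over fine partitions gives $v(6)\ge v(0)=0$. But the constant path $2$ has $J_6=-1$. \qed

\section{The linear problem}\label{sec:linear}

In this section we assume \eqref{eq:L} and set $\mu:=\sqrt{a^2+c^2}$.

\subsection{Explicit filters -- Proof of Theorem~\ref{thm:equation}$(i)$}

Let $(S_s,D_s)$ solve $\dot S=aS+D$, $\dot D=c^2S-aD$, starting from $(0,1)$ at time $s$, or from $(\Sigma,1)$ at time $0$ if $s=*$. Both components are positive after the starting time, and $\ddot S_s=\mu^2S_s$. The ratio $S_s/D_s$ solves the Riccati equation in \eqref{eq:KB}, so it equals $P_s$. For $s\ne*$,
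\[
S_s(t)=\mu^{-1}\sinh\mu(t-s),\qquad\partial_sP_s(t)=-D_s(t)^{-2}.
\]
Since also $P_*>P_0$, the map $s\mapsto P_s(t)$ is strictly decreasing on $\I_t$.

A critical path satisfies
\begin{equation}\label{eq:ham}
\dot\gamma=a\gamma+b+p,\qquad\mathrm dp=(c^2\gamma-ap)\dd r-c\dd y,\qquad p(t)=0 .
\end{equation}
It follows that $\mathrm d(D_s\gamma-S_sp)=bD_s\dd r+cS_s\dd y$, whence
\begin{equation}\label{eq:explicit}
D_s(t)m_s(t)=\int_s^t(bD_s\dd r+cS_s\dd y),\qquad
D_*(t)m_*(t)=x_0+\int_0^t(bD_*\dd r+cS_*\dd y).
\end{equation}
Differentiating in $t$ gives \eqref{eq:KB}. For $s\in[0,t]$, an integration by parts gives
\begin{equation}\label{eq:R}
m_s(t)=cP_s(t)y(t)+R(s,t),\qquad R(s,t):=\frac1{D_s(t)}\int_s^t(bD_s-c\dot S_sy)\dd r ,
\end{equation}
and there is a similar formula for $m_*$. Both $R$ and $\partial_tR$ are Lipschitz in $s$, uniformly in $t$. The function $m_s(t)$ is jointly continuous, so $\hat x$ is continuous.

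The index $\sigma(t)$ has the meaning announced in Section~\ref{sec:main}. Indeed, the last zero of the optimal path $\gamma$, or $*$ if there is none, attains the maximum by the proof of Theorem~\ref{thm:formula}. If a later index $s$ did so too, then $\gamma$ and $\gamma_s$ would solve \eqref{eq:ham} on $[s,t]$ with the same terminal values. This would force $\gamma(s)=0$.

Now let $y$ be absolutely continuous. By \eqref{eq:KB}, every filter varies on $[t,t']$ by at most $C\int_t^{t'}(1+|\dot y|)$. Filters started in $[t,t']$ start from $m_t(t)=0$, so the same bound holds for $\hat x$. Hence $\hat x$ is absolutely continuous.

Take $t\in(0,T)$ at which $y$ and $\hat x$ are differentiable. If $s=\sigma(t)\ne t$, then $m_s$ is differentiable at $t$ by \eqref{eq:R}, and $\hat x-m_s$ has a local minimum there. The derivatives agree, which is the equation. If $\sigma(t)=t$, then $\hat x(t)=P(t)=0$, and $\dot{\hat x}(t)=0$ because $\hat x\ge0$. Also $b=0$ by Theorem~\ref{thm:contact}$(i)$, so the equation holds again. \qed

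\subsection{White noise -- Proof of Theorem~\ref{thm:equation}$(ii)$}

A maximum with a nondegenerate second derivative in $s$ would produce an absolutely continuous It\^o correction. The next lemma shows that the maximum in \eqref{eq:formula} is sharper than any parabola.

\begin{lemma}\label{lem:sharp}
Fix $t\in(0,T]$. Almost surely:
\begin{description}
\item[$(a)$] $\max_{t-v\le s\le t}m_s(t)>0$ for every $v\in(0,t]$;
\item[$(b)$] the maximum in \eqref{eq:formula} is attained only at $\sigma=\sigma(t)$, and $\sigma\ne t$;
\item[$(c)$] if $\sigma\ne*$, then $(m_\sigma(t)-m_s(t))/|s-\sigma|^2\to\infty$ as $s\to\sigma$.
\end{description}
\end{lemma}

\begin{proof}
By \eqref{eq:explicit}, $m_{t-u}(t)$ depends only on the increments of $Y$ in $[t-u,t]$, and it is positive with probability at least $1/2$. Blumenthal's zero-one law for the reversed Brownian motion gives $(a)$.

Fix $v\in(0,t)$ and consider the convex function
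\[
\Phi(\theta):=\max\{m_s(t)+\theta P_s(t):s\in\I_{t-v}\},\qquad\theta\in\R .
\]
Its right derivative $\Phi'_+(\theta)$ equals $P_s(t)$ for one of the maximisers $s$. Suppose that $s\in(0,t-v)$ is a maximiser for some $\theta$. Then
\[
G(s'):=D_{s'}(t)\big(m_{s'}(t)+\theta P_{s'}(t)-\Phi(\theta)\big)
\]
has a local maximum at $s$. By \eqref{eq:R}, $G$ is $C^1$ and $G'-cY$ is Lipschitz. Hence
\[
\limsup_{u\downarrow0}u^{-2}\int_s^{s+u}(Y_r-Y_s)\dd r<\infty .
\]
For a fixed $s$ this has probability zero, by scaling and the zero-one law. By Fubini's theorem, almost surely all maximisers, for all $\theta$, lie in one Lebesgue null set. Since $s\mapsto P_s(t)$ is Lipschitz, the monotone function $\Phi_+'$ has a null range. Its derivative therefore vanishes for a.e. $\theta$. By Fubini's theorem again, it vanishes almost surely at some deterministic $\theta_0$.

We move this point to $0$ by shifting the observation. The solutions of $\ddot S=\mu^2S$ form a two-dimensional space, so there is $k\in L^2(0,t)$, supported in $[t-v,t]$, with $c\int Sk\dd r=S(t)$ for all of them. By \eqref{eq:explicit}, adding $\theta_0k\dd r$ to $\mathrm dY$ replaces $\Phi$ by $\Phi(\theta_0+\cdot)$. The Cameron--Martin theorem now shows that, almost surely, $\Phi$ is differentiable at $0$ and
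\[
\Phi(\theta)=\Phi(0)+\theta\Phi'(0)+o(\theta^2).
\]
This holds simultaneously for all rational $v$.

By $(a)$, $\hat x(t)>0$, so for small $v$ no index in $[t-v,t]$ attains the maximum in \eqref{eq:formula}. Every maximiser then satisfies $P_s(t)=\Phi'(0)$, which proves $(b)$. For $A>0$, inserting $\theta=A(P_s(t)-P_\sigma(t))$ in $m_s(t)+\theta P_s(t)\le\Phi(\theta)$ gives
\[
m_\sigma(t)-m_s(t)\ge(A-o(1))(P_s(t)-P_\sigma(t))^2\qquad\text{as }s\to\sigma .
\]
As $A$ is arbitrary and $\partial_sP_s(t)\neq0$, this proves $(c)$.
\end{proof}

The gain $P$ is bounded and progressively measurable, so \eqref{eq:SDE} defines a continuous adapted process $K$.

\paragraph{Step 1: $K$ is nondecreasing.}
Fix $t<t'$ and a partition $(t_i)$ of $[t,t']$. By \eqref{eq:formula},
\[
\hat x(t')-\hat x(t)\ge\sum_i\big(m_{\sigma(t_i)}(t_{i+1})-m_{\sigma(t_i)}(t_i)\big).
\]
Express each term by \eqref{eq:KB}. The integrand $P_{\sigma(t_i)}$ is adapted and $C^1$ on $[t_i,t_{i+1}]$, so its pathwise integral is its It\^o integral. By Lemma~\ref{lem:sharp}$(b)$ and Fubini's theorem, $\sigma$ is almost surely continuous at a.e. time. As the mesh tends to $0$, dominated convergence shows that the sum converges in probability to
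\[
\int_t^{t'}f(\hat x)\dd r+c\int_t^{t'}P\,(\mathrm dY-c\hat x\dd r).
\]
Thus $K_{t'}\ge K_t$.

\paragraph{Step 2: $\mathrm dK$ is singular.}
Fix $t\in(0,T)$, write $\sigma=\sigma(t)$, and let $\varrho:=\delta+\max_{[t,t+\delta]}|Y-Y_t|$. We claim that almost surely, as $\delta\to0$ and uniformly in $r\in[t,t+\delta]$,
\begin{equation}\label{eq:small}
\hat x(r)-m_\sigma(r)=o(\varrho^2),\qquad P(r)-P_\sigma(r)=o(\varrho).
\end{equation}
By Lemma~\ref{lem:sharp}$(b)$, $s:=\sigma(r)$ tends to $\sigma$ as $r\downarrow t$. If $\sigma=*$, both differences vanish for small $\delta$. Otherwise $s\in[0,t)$ for small $\delta$, and \eqref{eq:R} gives
\[
\big(m_\sigma(t)-m_s(t)\big)+\big(m_s(r)-m_\sigma(r)\big)\le C|s-\sigma|\varrho .
\]
Both brackets are nonnegative. Lemma~\ref{lem:sharp}$(c)$ applied to the first gives $|s-\sigma|=o(\varrho)$, and \eqref{eq:small} follows.

Subtracting \eqref{eq:KB} from \eqref{eq:SDE}, we obtain
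\begin{align*}
K_{t+\delta}-K_t={}&(\hat x-m_\sigma)(t+\delta)-\int_t^{t+\delta}\big((a-c^2P)\hat x-(a-c^2P_\sigma)m_\sigma\big)\dd r\\
&-c\int_t^{t+\delta}(P-P_\sigma)\dd Y .
\end{align*}
The ratio $\varrho^2/\delta$ is tight as $\delta\to0$. By \eqref{eq:small}, the first two terms are $o(\delta)$ in probability, and the quadratic variation of the third is $o(\delta^2)$ in probability. Hence $(K_{t+\delta}-K_t)/\delta\to0$ in probability. Since $K$ is monotone, its derivative exists a.e., and by Fubini's theorem it vanishes a.e., almost surely.

\paragraph{Step 3: proof of \eqref{eq:nomass}.}
Apply It\^o's formula to $\delta\phi(\hat x/\delta)$, where $\phi(x)=1-((1-x)^+)^3$. Since $\phi'\ge0$, $\phi'(0)=3$ and $b\ge0$,
\begin{equation}\label{eq:ito}
\EE\int_0^T\mathbf 1_{\{\hat x=0\}}\dd K\le C\delta+C\int_0^T\frac1\delta\,\EE\big[P(t)^2\mathbf 1_{\{\hat x(t)\le\delta\}}\big]\dd t .
\end{equation}
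Fix $t>0$. For $j\ge0$, set $u_j=2^{-j}t$ and
\[
A_j:=[t-u_j,t-u_j/2],\qquad\Gamma_j:=Y_{t-u_j/8}-Y_{t-u_j/4},\qquad
N_j:=\Big\{\max_{t-u_j/8\le s\le t}m_s(t)\le\delta\Big\}.
\]
Condition on the increments of $Y$ outside $[t-u_j/4,t-u_j/8]$ and on its bridge over that interval. This information determines $N_j$ and is independent of $\Gamma_j$. By \eqref{eq:explicit}, each $m_s(t)$ with $s\in A_j$ is then an affine function of $\Gamma_j$ with slope at least $u_j/C$. The density of $\Gamma_j$ is at most $Cu_j^{-1/2}$. So $\max_{s\in A_j}m_s(t)$ lies in $[0,\delta]$ with conditional probability at most $C\delta u_j^{-3/2}$, and
\[
\PP\big(\sigma(t)\in A_j,\ \hat x(t)\le\delta\big)\le C\delta u_j^{-3/2}\,\PP(N_j).
\]
On this event $P(t)\le Cu_j$. For the index $*$ we use $\Gamma_0$, and the slope is at least $1/C$. Summing,
\[
\frac1\delta\,\EE\big[P(t)^2\mathbf 1_{\{\hat x(t)\le\delta\}}\big]\le C\sum_{j\ge0}u_j^{1/2}\,\PP(N_j)+Ct^{-1/2}\,\PP(N_0).
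\]
Each $\PP(N_j)$ tends to $0$ with $\delta$, by Lemma~\ref{lem:sharp}$(a)$. By dominated convergence, so does the right side of \eqref{eq:ito}.

\paragraph{Step 4: $K$ is not zero.}
The process $\Delta:=\hat x-m_*$ is nonnegative and starts at $0$. Up to the first time at which $K$ increases,
\[
\mathrm d\Delta=(a-c^2P)\Delta\dd t+c(P-P_*)(\mathrm dY-cm_*\dd t).
\]
Stop also when $|m_*|$ exceeds $n$. By Girsanov's theorem, the stopped process $Y-c\int m_*$ is a martingale under an equivalent measure. The stopped process $\Delta\exp(-\int(a-c^2P))$ is then a nonnegative local martingale starting at $0$, so it vanishes. Letting $n\to\infty$, we find that $\Delta_t=0$ whenever $K_t=0$. Finally, $\Delta_t>0$ when the nondegenerate Gaussian variable $m_*(t)$ is negative. \qed

\subsection{The number of states -- Proof of Theorem~\ref{thm:states}}

\paragraph{Upper bound.}
Run $m_*$ and the filters restarted at the times $jT/(n-1)$, $0\le j\le n-2$, each held at $0$ until its starting time. Output the positive part of their maximum. This is exact if $\sigma(t)\in\{*,0,t\}$. Otherwise $\sigma(t)$ is an interior maximiser of $s\mapsto m_s(t)$. When $\|\dot y\|_\infty\le1$, this function has a uniformly Lipschitz derivative, by \eqref{eq:R}. The nearest grid point below $\sigma(t)$ thus gives an error of at most $Cn^{-2}$.

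\paragraph{Lower bound.}
Let $b=x_0=0$. We find two past observations that give the same state, and a common continuation that separates their observers. If $w$ is smooth and vanishes near $T$, and $c\dot y=\ddot w-\mu^2w$, then \eqref{eq:explicit} gives
\begin{equation}\label{eq:w}
D_s(T)m_s(T)=w(s),\qquad D_*(T)m_*(T)=w(0)+\Sigma\,(aw(0)-\dot w(0)).
\end{equation}
Let $\ell=T/(4n+4)$ and $s_i=(2i+1)\ell$ for $0\le i\le n$. Fix $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le\phi(0)=1/2$. Fix a smooth $\chi\ge0$ that equals $1$ on $[0,T/2]$ and vanishes near $T$. For $\xi\in\R^{n+1}$ with $\max_i|\xi_i|=1$, and $0\le j\le n$, define
\[
w_{\xi,j}(s):=\kappa\ell^2\sum_{i=0}^n\xi_i\,\phi\Big(\frac{s-s_i}\ell\Big)-\kappa\,\chi(s)\,\frac{\cosh\mu(s-s_j)-1}{\mu^2}.
\]
For a small $\kappa>0$ independent of $n$, all the corresponding observations satisfy $|\dot y|\le1$. On $[0,T/2]$, $\dot y$ does not depend on $j$. On $[T/2,T]$, it does not depend on $\xi$.

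Since $|a|\le\mu$ and $0\le-\mu w_{\xi,j}(0)\le\dot w_{\xi,j}(0)$, we always have $m_*(T)\le0$. If $\xi_j=1$, then $w_{\xi,j}(s_j)=\kappa\ell^2/2$, so $\hat x(T)\ge C^{-1}n^{-2}$ by \eqref{eq:w}. If $\xi_j=-1$, then $w_{\xi,j}\le0$ everywhere, because the subtracted term is at least $\kappa\ell^2/2$ on the supports of the other bumps. In that case $\hat x(T)=0$.

For any estimator with $n$ states, $\xi\mapsto z_{T/2}$ is a continuous map from the boundary of $[-1,1]^{n+1}$ to $\R^n$. By the Borsuk--Ulam theorem, it takes the same value at some $\xi$ and $-\xi$. Choose $j$ with $|\xi_j|=1$. The estimator has the same output at time $T$ for $w_{\xi,j}$ and $w_{-\xi,j}$, so one of its two errors is at least $(2C)^{-1}n^{-2}$. \qed

\section{The contact set for nonlinear dynamics}\label{sec:contact}

Here $f(0)\le0$. Replacing $(h,y)$ by $(-h,-y)$ if needed, we assume that $k:=h'(0)>0$. Fix $\bar x>0$ such that $k/2\le h'\le2k$ on $[0,2\bar x]$. If $f(0)<0$, we also require $f\le f(0)/2$ there.

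\subsection{A sufficient condition for contact}

The following deterministic lemma is a partial converse to \eqref{eq:necessary}. It applies when the observation falls steeply just after a contact.

\begin{lemma}\label{lem:sufficient}
Fix a continuous $y$, a number $\Lambda>0$, and a time $\tau<T$ such that $0\in\M(\tau)\subset[0,\bar x)$. The following holds for all small enough $u>0$. Set
\[
\lambda:=\Lambda u^{-1/2},\qquad\xi(r):=y(r)-y(\tau)+\lambda(r-\tau),
\]
and assume that $|\xi|\le\lambda u/64$ on $[\tau,\tau+2u]$. Let $t\in[\tau+u,\tau+2u]$. If $f(0)<0$, or if
\begin{equation}\label{eq:xi}
\int_s^t(\xi(t)-\xi(r))\dd r\le0\qquad\text{for all }s\in[\tau,t],
\end{equation}
then $\M(t)=\{0\}$.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ is optimal at time $t$, with $x=\gamma(t)>0$. For small $u$, Lemma~\ref{lem:compact} gives $x<\bar x$, and Lemma~\ref{lem:EL} gives $\gamma\le2\bar x$ on $[\tau,t]$.

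\emph{First case: $\gamma$ has a last zero $s\in[\tau,t)$.} Integrating \eqref{eq:arc},
\[
x\le f(x)(t-s)+h'(x)\int_s^t(y(t)-y(r))\dd r+C(t-s)^2 .
\]
If $f(0)<0$, the right side is negative for small $u$, because $|y(t)-y(r)|\le3\Lambda\sqrt u$. If $f(0)=0$, then $f(x)\le Cx\le C(t-s)$. By \eqref{eq:xi}, the right side is then at most $(C-k\lambda/4)(t-s)^2$, which is again negative for small $u$. This contradicts $x>0$.

\emph{Second case: $\gamma>0$ on $[\tau,t]$.} Let $\ell=t-\tau$, $\nu=h'(x)\lambda$ and $\beta=\max(-f(x),0)$. For small $u$, we have $\ell f(x)^+\le x/2$, and \eqref{eq:arc} gives
\[
|\dot\gamma(r)-f(x)+\nu(t-r)|\le\nu\ell/32+C\ell\le\nu\ell/18 .
\]
Integration yields
\[
\frac1\ell\int_\tau^t\gamma\dd r\ge\frac x2+\frac{\beta\ell}2+\frac{5\nu\ell^2}{36},\qquad
x+\int_\tau^t|\dot\gamma|\dd r\le\frac{3x}2+\beta\ell+\frac{5\nu\ell^2}9\le\frac4\ell\int_\tau^t\gamma\dd r .
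\]
Let $g=h-h(0)$. Since $\xi(\tau)=0$ and $|\xi|\le\lambda\ell/64$, an integration by parts gives
\[
\Big|\int_\tau^tg(\gamma)\dd\xi\Big|\le\frac{\lambda\ell}{64}\,2k\Big(x+\int_\tau^t|\dot\gamma|\dd r\Big)\le\frac{k\lambda}8\int_\tau^t\gamma\dd r .
\]
Let $\gamma^0$ follow an optimal path at time $\tau$ that ends at $0$, and then stay at $0$. Staying there needs no state disturbance, since $f(0)\le0$. Also $J_\tau(\gamma)\ge J_\tau(\gamma^0)$. Therefore
\begin{align*}
J_t(\gamma)-J_t(\gamma^0)&\ge\frac12\int_\tau^t\big(h(\gamma)^2-h(0)^2\big)\dd r+\lambda\int_\tau^tg(\gamma)\dd r-\int_\tau^tg(\gamma)\dd\xi\\
&\ge\Big(-C+\frac{k\lambda}2-\frac{k\lambda}8\Big)\int_\tau^t\gamma\dd r .
\end{align*}
This is positive for small $u$, which contradicts the optimality of $\gamma$.
\end{proof}

\subsection{Dimension of the contact set -- Proof of Theorem~\ref{thm:contact}$(ii)$ and $(iii)$}

Conditions \eqref{eq:necessary} and \eqref{eq:xi} involve the same kind of set. For a continuous path $w$, define
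\[
H_t(w):=\max_{0\le s\le t}\int_s^t(w(t)-w(r))\dd r,\qquad E(w):=\{t:H_t(w)=0\}.
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:dim}
Almost surely, $\dim E(B)\le3/4$. For every $\alpha\in(0,3/4)$, the event $\dim(E(B)\cap[1,2])\ge\alpha$ has positive probability.
\end{lemma}

\paragraph{Upper bound.}
If $f(0)=0$, then \eqref{eq:necessary} shows that $Z\subset E(B-n\,\mathrm{id})$ for some random integer $n$. By the Cameron--Martin theorem and Lemma~\ref{lem:dim}, all these sets almost surely have dimension at most $3/4$.

\paragraph{Lower bounds.}
Fix a rational $t_1\in[0,T)$. Let $\tau$ be the first point of $Z\cap[t_1,T]$, or $T$ if there is none. By Lemma~\ref{lem:compact}, $Z$ is closed and $\tau$ is a stopping time. We extend $B$ beyond $T$. Then
\[
W^u(r):=u^{-1/2}(B_{\tau+ur}-B_\tau),\qquad r\in[0,2],
\]
is a Brownian motion for every $u>0$.

Fix $\alpha\in(0,3/4)$. By Lemma~\ref{lem:dim}, there is $A>0$ such that
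\[
\mathcal G:=\{w\in C([0,2]):\|w\|_\infty\le A,\ \dim(E(w)\cap[1,2])\ge\alpha\}
\]
has positive Wiener measure. By the Cameron--Martin theorem, the event $\{W^u+64A\,\mathrm{id}\in\mathcal G\}$ has a positive probability, which does not depend on $u$. By Blumenthal's zero-one law, it almost surely occurs for infinitely many $u=1/n$.

Take $\Lambda=64A\sqrt\varepsilon$ in Lemma~\ref{lem:sufficient}. Then
\[
\xi(\tau+ur)=\sqrt{\varepsilon u}\,(W^u(r)+64Ar),
\]
so for these values of $u$ we have $|\xi|\le A\sqrt{\varepsilon u}=\lambda u/64$. Moreover, \eqref{eq:xi} holds on a subset of $[\tau+u,\tau+2u]$ of dimension at least $\alpha$. Suppose that $\tau<T$ and $\M(\tau)\subset[0,\bar x)$. The lemma shows that $Z^\circ$ has dimension at least $\alpha$ in every right neighbourhood of $\tau$. If $f(0)<0$, it also contains an interval in each of them. Almost surely, this holds for all rational $t_1$ and $\alpha$.

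Finally, let $t_0\in Z^\circ\cap I$. By Lemma~\ref{lem:compact}, $\M(t)\subset[0,\bar x)$ for $t$ near $t_0$. Choose a rational $t_1\le t_0$ close to $t_0$, with $t_1=0$ if $t_0=0$. Then $\tau\in[t_1,t_0]\subset I$, and the previous conclusion applies. \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dim}}

We use the following theorem of Goldman \cite{Gol} and Isozaki and Watanabe \cite{IW}; see \cite[Section 3.2]{AS}. For some $c_0>0$,
\[
\PP\Big(\int_0^sB_r\dd r\le1\ \text{ for all }s\le t\Big)\sim c_0\,t^{-1/4}\qquad\text{as }t\to\infty .
\]
Write $H_t=H_t(B)$, which is continuous and adapted, and $E=E(B)$. Time reversal and scaling give, for all $t,\delta>0$,
\begin{equation}\label{eq:persist}
C^{-1}\min\big(1,(\delta/t)^{1/4}\big)\le\PP(H_t\le\delta^{3/2})\le C(\delta/t)^{1/4}.
\end{equation}
We then apply the standard first and second moment methods \cite{MP}.

\paragraph{Upper bound.}
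Let $t>\delta$. On the event that $E$ meets $[t-\delta,t]$, let $\rho$ be its first point there. By the strong Markov property and symmetry, the event
\[
B_t\le B_\rho,\qquad\max_{[\rho,t]}|B-B_\rho|\le\sqrt\delta
\]
has conditional probability at least $\frac12\PP(\max_{[0,1]}|B|\le1)$. On it, $B_t-B_r\le\sqrt\delta$ for $r\in[\rho,t]$, and for $s\le\rho$,
\[
\int_s^\rho(B_t-B_r)\dd r\le\int_s^\rho(B_\rho-B_r)\dd r\le0 .
\]
Hence $H_t\le\delta^{3/2}$. By \eqref{eq:persist}, $\PP(E\cap[t-\delta,t]\ne\emptyset)\le C(\delta/t)^{1/4}$. In a compact subinterval of $(0,\infty)$, the expected number of grid intervals of length $\delta$ that meet $E$ is thus $O(\delta^{-3/4})$. By Fatou's lemma, $E$ almost surely has finite $3/4$-dimensional Hausdorff measure there.

\paragraph{Lower bound.}
On $[1,2]$, consider the random measure $\nu_\delta(\mathrm dt):=\delta^{-1/4}\mathbf 1_{\{H_t\le\delta^{3/2}\}}\dd t$, with $\delta\le1$. By \eqref{eq:persist}, its expected mass is at least $1/C$. For $t<t'$, the event $H_{t'}\le\delta^{3/2}$ implies $H_{t'-t}(B_{t+\cdot}-B_t)\le\delta^{3/2}$, which is independent of $H_t$. Thus
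\[
\PP(H_t\le\delta^{3/2},\ H_{t'}\le\delta^{3/2})\le C\delta^{1/2}(t'-t)^{-1/4}.
\]
Since $\alpha+1/4<1$, the second moment of the mass and the expectation of the energy $\iint|t-t'|^{-\alpha}\dd\nu_\delta\dd\nu_\delta$ are bounded uniformly in $\delta$.

By the Paley--Zygmund and Markov inequalities, there is $C$ such that, with probability at least $1/C$, the mass lies in $[1/C,C]$ and the energy is at most $C$. With probability at least $1/C$, this happens for infinitely many $\delta=1/n$. A weak limit along these values is a nonzero measure of finite $\alpha$-energy. It is carried by $E\cap[1,2]$, because $H$ is continuous. Frostman's energy criterion gives $\dim(E\cap[1,2])\ge\alpha$. \qed

\end{document}
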